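# Spectral Partitioning with Given Expected Degrees: One Union Bound and One Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coja-Oghlan, Goerdt and Lanka proved that two eigenvectors of a normalized adjacency matrix reveal most of a planted partition in a random graph with given expected degrees, even if these degrees are bounded. The hard part is a bound of Feige–Ofek type on the norm of a sparse random matrix whose heavy rows and columns have been removed.

We give a short, self-contained proof of their theorem. A single union bound controls the centred matrix when one of the two test vectors is a sign vector. An integral over level sets turns this estimate into the norm bound, with no logarithmic loss. The same estimate bounds the number of removed vertices. We need no division into light and heavy pairs, no factorization theorem and no counting of walks.

## 1 Introduction

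Our subject is the main result of Coja-Oghlan, Goerdt and Lanka [8, Theorem 3]. We begin with their model and turn to the existing proofs in Subsection 1.2.

### 1.1 The model

Fix $\varepsilon,\delta>0$ and a symmetric $2\times2$ matrix $D=(d_{ij})$ with non-negative entries. The vertex set $V=\{1,\dots,n\}$ carries a *planted partition* $V_1,V_2$ with $|V_i|\ge\delta n$, and positive weights $w_u$ with mean $\overline w$. A pair $\{u,v\}$ with $u\in V_i$ and $v\in V_j$ is an edge of $G$ with probability
$$d_{ij}\,\frac{w_uw_v}{\overline w\,n}\le 1,$$
independently of all other pairs. Loops are permitted and add 1 to the degree. The assumptions of [8] are:

1. $D$ is invertible.
2. Every weight is at least $\varepsilon\overline w$.
3. $\overline w$ exceeds a sufficiently large constant.

Throughout, constants depend only on $D,\varepsilon,\delta$, including those in $O$, $\Omega$ and $\Theta$. The weights may vary with $n$ and need not be bounded above.

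Write $w'_u$ for the expected degree of $u$ and $\overline w'$ for the mean of the $w'_u$. The adjacency matrix $(a_{uv})$ of $G$ is normalized to
$$M=(m_{uv}),\qquad m_{uv}=\frac{\overline w'^{\,2}}{w'_uw'_v}\,a_{uv}.\tag{1}$$
The following observations from [8] are verified in Subsection 2.2.

**Lemma 1.**

1. *The ratio $W_i=w_u/w'_u$ is the same for all $u\in V_i$. The numbers $W_1$, $W_2$ and $W=\overline w/\overline w'$ are $\Theta(1)$.*
2. *All entries of $M$ lie in $[0,b]$ for a constant $b$.*
3. *If $u\in V_i$ and $v\in V_j$, then $\mathbf E[m_{uv}]=d_{ij}\dfrac{W_iW_j}{W}\cdot\dfrac{\overline w'}{n}$.*

### 1.2 Motivation and related literature

The usual way to analyse spectral partitioning is to view the observed matrix as a perturbation of its low-rank expectation [17, 6]. The difficulty is to bound the perturbation. At bounded average degree, vertices of unusually high degree produce large eigenvalues [12], and removing these vertices destroys the independence of the entries.

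The proof in [8] uses the method of Kahn and Szemerédi [11], as developed by Alon and Kahale [1] and by Feige and Ofek [10]. One discretizes the sphere and divides the terms of a bilinear form into light and heavy ones. The light terms need one union bound. The heavy terms need a second union bound, which gives a discrepancy property, and then a sum over pairs of dyadic classes, which [8] evaluates in six cases. Further probabilistic arguments control the number and the weight of the removed vertices.

Chin, Rao and Vu [6] use the same method for the block model. The recent tensor estimates of Lucca and Pesenti [16], Zhou and Zhu [18], and Lin and Lu [15] treat the heavy terms in new ways, but keep the division and a separate argument for each part.

Other routes are known. Le, Levina and Vershynin [14] apply Grothendieck–Pietsch factorization repeatedly to decompose the graph into three parts, and bound each part. Benaych-Georges, Bordenave and Knowles [2] pass to the non-backtracking matrix and count walks. The converse of the expander mixing lemma due to Bilu and Linial [4] is elementary, but it loses a logarithmic factor that Theorem 3 below does not have.

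Several ingredients of our proof are borrowed.

- Union bounds over blocks and sign vectors occur in [13]. The idea that smaller blocks should satisfy better estimates, so that all scales can be summed, is used in [14].
- Bounding the interaction of very unequal coordinates by the row sums is one of the cases in [11, 10].
- Summation over level sets is familiar from Cheeger's inequality [7] and from [4]. Integrals like those in (7) below appear in an extremal setting in [5].
- The exponential moment estimate is of Bennett's type [3], and the volume bound for nets is standard.
- Section 3 combines a simple case of the Davis–Kahan argument [9] with a shortened form of the rounding analysis in [8].

What we believe to be new is the estimate of Lemma 6 and its combination with identity (6). Together they replace the whole Kahn–Szemerédi argument.

### 1.3 Techniques and result

The algorithm of [8] has a non-random parameter $C_1$, which may depend on $n$ and on the weights. As in [8], it is subject to
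$$C_1\ge\frac5W\max_{i,j}\,d_{ij}W_iW_j.\tag{2}$$
For example, $C_1=\ln\overline w'$ is admissible. We abbreviate
$$\Delta=C_1\overline w',\qquad \eta=C_1/\overline w'.$$

**Algorithm 2** ([8])**.**

*Input:* $G$ and $w'_1,\dots,w'_n$. *Output:* a partition $V'_1,V'_2$ of $V$.

1. Form $M$ according to (1). Let $U$ consist of the vertices whose row sum in $M$ is at most $\Delta$, and let $M^*$ be the submatrix of $M$ on $U\times U$.
2. Find orthogonal eigenvectors $s_1,s_2$ of $M^*$, each of length $\sqrt n$, for the two eigenvalues of largest absolute value.
3. Say that $s$ *passes with* $c_1,c_2\in\mathbb R$ if $|c_1-c_2|>1/4$ and both sets $\{v\in U:|s(v)-c_i|\le1/32\}$ have more than $\sqrt\eta\,n$ elements.
4. If some $s\in\{s_1,s_2\}$ passes with some $c_1,c_2$, take any such choice and put $V'_1=\{v\in U:|s(v)-c_1|<|s(v)-c_2|\}$. Otherwise put $V'_1=V$. In both cases $V'_2=V\setminus V'_1$.

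**Theorem 3.** *Let $G$ be drawn from the model and let $C_1$ satisfy (2). With probability at least $1-1/n$, the output of Algorithm 2 agrees with the planted partition, up to the names of the classes, on all but $O(C_1n/\overline w')$ vertices.*

This is Theorem 3 of [8], with $1-1/n$ in place of $1-o(1)$. Section 3 reduces it to a statement about random matrices, Theorem 4. Section 4 derives that statement from Lemma 6, which is proved in Section 5. Lemma 6 is the only probabilistic step, and none of the cited results is assumed.

## 2 Basic facts

### 2.1 Notation

1. $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The $u$-th coordinate of $y$ is $y(u)$. Further, $\|y\|_1=\sum_u|y(u)|$ and $\|y\|_\infty=\max_u|y(u)|$.
2. For $T\subseteq V$ we identify $\mathbb R^T$ with the vectors in $\mathbb R^V$ that vanish outside $T$. This applies in particular to the *sign vectors* $\sigma\in\{\pm1\}^T$ and to the indicator vector $\mathbf 1_T$.
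3. $X_{U\times U}$ is the submatrix of $X$ with rows and columns in $U$.

### 2.2 Proof of Lemma 1

For $u\in V_i$ we have
$$\frac{w'_u}{w_u}=\sum_{j=1}^2d_{ij}\sum_{v\in V_j}\frac{w_v}{\overline wn},$$
which depends only on $i$. Each inner sum lies in $[\varepsilon\delta,1]$, and the invertible matrix $D$ has no zero row. Thus $w'_u=\Theta(w_u)$, and averaging gives $\overline w'=\Theta(\overline w)$. This is the first item. Assumption 2 now yields $w'_u=\Omega(\overline w')$, which gives the second. The third follows by inserting the edge probability into (1). □

### 2.3 The idea of the norm bound

All that we need to know about the randomness of $M$ is contained in the following weighted form of the Feige–Ofek theorem.

**Theorem 4.** *Let $\Delta\ge b>0$. Let $X$ be a random symmetric $n\times n$ matrix whose entries $X_{uv}$, $u\le v$, are independent, lie in $[0,b]$ and have expectation at most $\Delta/(2n)$. Put $U=\{u:\sum_vX_{uv}\le\Delta\}$ and $B=X-\mathbf E[X]$. With probability at least $1-1/n$ both of the following hold.*

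1. $|V\setminus U|\le10^4\,bn/\Delta$.
2. $\|B_{U\times U}\|\le338\sqrt{b\Delta}$.

A unit vector is the integral of the sign vectors of its level sets. So it suffices to bound $\sigma^\top By$, where $\sigma$ is a sign vector on a set $T$ and $y\in\mathbb R^T$. If $|T|=t$, the choice of $T$, $\sigma$ and a net point $y$ costs only $(en/t)^{O(t)}$ in a union bound. Meanwhile the expected row sums inside $T$ are at most $\Delta t/n$. Part of this gain of $t/n$ pays for the union bound. The rest makes the integral over the levels converge.

## 3 Proof of Theorem 3

Since at most $n$ vertices can be misplaced, we may assume that $\eta$ is below any fixed positive constant.

By (2) and Lemma 1 we have $\mathbf E[m_{uv}]\le\Delta/(5n)$ and $C_1=\Omega(1)$. In particular $\Delta=C_1^2/\eta=\Omega(1/\eta)$, so $\Delta\ge b$. Thus Theorem 4 applies to $M$. Writing $P=(\mathbf E[M])_{U\times U}$, we obtain with probability at least $1-1/n$
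$$|V\setminus U|=O(\eta n),\qquad\|M^*-P\|=O(\sqrt\Delta)=O(\sqrt\eta\;\overline w').\tag{3}$$
Assume (3) from now on. Each set $U_i=U\cap V_i$ then has at least $\delta n/2$ elements. Let $F$ be the plane spanned by $\mathbf 1_{U_1}$ and $\mathbf 1_{U_2}$.

**Lemma 5.** *For $j=1,2$ there is $f_j\in F$ with $\|s_j-f_j\|^2=O(\eta n)$.*

*Proof.* By Lemma 1, $P$ maps $\mathbb R^U$ into $F$. In the orthonormal basis $\mathbf 1_{U_i}/\sqrt{|U_i|}$, its restriction to $F$ has the matrix $\overline w'\Lambda D\Lambda$, where $\Lambda$ is diagonal with entries $W_i\sqrt{|U_i|/(Wn)}=\Theta(1)$. Since $D$ is invertible, $\|Pf\|=\Omega(\overline w')\|f\|$ for all $f\in F$. As $\eta$ is small, (3) gives $\|M^*f\|=\Omega(\overline w')\|f\|$ as well.

Let $\lambda_1,\lambda_2$ be the eigenvalues belonging to $s_1,s_2$, with $|\lambda_1|\ge|\lambda_2|$. The plane $F$ contains a non-zero $f\perp s_1$, and this vector satisfies $\|M^*f\|\le|\lambda_2|\,\|f\|$. Hence $|\lambda_2|=\Omega(\overline w')$. Now $f_j=Ps_j/\lambda_j$ lies in $F$, and
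$$\|s_j-f_j\|=\frac{\|(M^*-P)s_j\|}{|\lambda_j|}=O(\sqrt{\eta n}).\qquad\square$$

Call $v\in U$ *good* for $s_j$ if $|s_j(v)-f_j(v)|\le1/32$, and *bad* otherwise. By Lemma 5 only $O(\eta n)$ vertices are bad. Since $\eta$ is small, we have for both $j$:

- fewer than $\sqrt\eta\,n$ vertices are bad;
- each $U_i$ contains more than $\sqrt\eta\,n$ good vertices;
- $\|s_j-f_j\|\le\sqrt n/8$.

*Some eigenvector passes.* If the values of $f_j$ on $U_1$ and $U_2$ differ by more than $1/4$, then $s_j$ passes with these two values. Suppose this happens for neither $j$. Then each $f_j$ is within distance $\sqrt n/8$ of the line through $\mathbf 1_U$, so each $s_j$ is within distance $\sqrt n/4$ of that line. For the unit vector $h=\mathbf 1_U/\sqrt{|U|}$ this means $(h^\top s_j)^2\ge15n/16$ for $j=1,2$. But $s_1\perp s_2$ implies $(h^\top s_1)^2+(h^\top s_2)^2\le n$, a contradiction.

*Every passing choice works.* Let $s_j$ pass with $c_1,c_2$, and let $\alpha_i$ be the value of $f_j$ on $U_i$. Both sets in Step 3 contain a good vertex. So each of $c_1,c_2$ is within $1/16$ of $\alpha_1$ or $\alpha_2$. They cannot both be this close to the same $\alpha_i$, because $|c_1-c_2|>1/4$. After renaming the classes, $|c_i-\alpha_i|\le1/16$ for $i=1,2$. Every good $v\in U_i$ then satisfies
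$$|s_j(v)-c_i|\le\frac3{32}<\frac{|c_1-c_2|}2$$
and is put into $V'_i$. Only the bad vertices and those outside $U$ can be misplaced, and there are $O(\eta n)=O(C_1n/\overline w')$ of them. □

## 4 Proof of Theorem 4: The norm of $B_{U\times U}$

Dividing $X$ and $\Delta$ by $b$, we assume in this section and the next that $b=1$ and $\Delta\ge1$.

**Lemma 6.** *With probability at least $1-1/n$, all $1\le t\le n$, all $T\subseteq V$ of size $t$, all $\sigma\in\{\pm1\}^T$ and all $y\in\mathbb R^T$ satisfy*
$$|\sigma^\top By|\le48\left(t\,\|y\|_\infty+\sqrt\Delta\;t^{3/4}n^{-1/4}\,\|y\|\right).\tag{4}$$

The proof is in Section 5. Both items of Theorem 4 follow deterministically from (4), so it does not matter that $U$ depends on $X$.

### 4.1 The first item of Theorem 4

Let $S=V\setminus U$. The rows of $X$ indexed by $S$ have sum greater than $\Delta$, while all rows of $\mathbf E[X]$ have sum at most $\Delta/2$. Hence (4) with $T=V$ gives
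$$\frac{\Delta|S|}2\le\mathbf 1_V^\top B\,\mathbf 1_S\le48\left(n+\sqrt{\Delta n|S|}\right).$$
So $r=\sqrt{\Delta|S|/n}$ satisfies $r^2\le96(1+r)$, which forces $r<100$. □

### 4.2 The second item of Theorem 4

For $u\in U$ we have $\sum_v|B_{uv}|\le2\Delta$. As $B$ is symmetric, this implies
$$|\sigma^\top Bz|\le2\Delta\|z\|_1\qquad\text{whenever }\|\sigma\|_\infty\le1\text{ and }z\in\mathbb R^U.\tag{5}$$

Again by symmetry, it suffices to bound $|x^\top Bx|$ for a unit vector $x\in\mathbb R^U$. For $\tau\ge0$ let $T_\tau=\{u:|x(u)|>\tau\}$ and $t_\tau=|T_\tau|$. Let $\sigma_\tau\in\{\pm1\}^{T_\tau}$ record the signs of $x$ on $T_\tau$. Put
$$x_\tau=\int_\tau^\infty\sigma_\rho\,d\rho,\qquad\text{that is,}\qquad x_\tau(u)=\operatorname{sign}(x(u))\cdot\max\{|x(u)|-\tau,\,0\}.$$
Then $x_0=x$. Since $\sigma_\tau^\top B\sigma_\rho$ is symmetric in $\tau$ and $\rho$,
$$x^\top Bx=\int_0^\infty\!\!\int_0^\infty\sigma_\tau^\top B\sigma_\rho\,d\rho\,d\tau=2\int_0^\infty\sigma_\tau^\top Bx_\tau\,d\tau.\tag{6}$$

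Let $R=\sqrt\Delta\ge1$ and write $x_\tau=y+x_{R\tau}$. The vector $y$ vanishes outside $T_\tau$, and $|y(u)|\le\min\{R\tau,|x(u)|\}$ for all $u$. Thus $\|y\|_\infty\le R\tau$ and $\|y\|\le1$. Applying (4) to $y$ and (5) to $x_{R\tau}$, we get
$$|\sigma_\tau^\top Bx_\tau|\le48R\,\tau t_\tau+48R\,n^{-1/4}t_\tau^{3/4}+2R^2\|x_{R\tau}\|_1.$$
(If $T_\tau$ is empty, both sides are zero.) It remains to integrate the three terms. Using $\|x\|=1$ and its consequence $t_\tau\le\min\{n,\tau^{-2}\}$, we find
$$\begin{aligned}
\int_0^\infty\tau t_\tau\,d\tau&=\sum_u\frac{x(u)^2}2=\frac12,\\
\int_0^\infty t_\tau^{3/4}\,d\tau&\le\int_0^{1/\sqrt n}n^{3/4}\,d\tau+\int_{1/\sqrt n}^\infty\tau^{-3/2}\,d\tau=3n^{1/4},\\
\int_0^\infty\|x_{R\tau}\|_1\,d\tau&=\sum_u\frac{x(u)^2}{2R}=\frac1{2R}.
\end{aligned}\tag{7}$$
By (6), $|x^\top Bx|\le2\,(24+144+1)\,R=338\sqrt\Delta$. □

## 5 Technical lemma: Proof of Lemma 6

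Fix $T$ of size $t\ge1$ and put $L=\ln(en/t)\ge1$. On $\mathbb R^T$ consider the norm
$$|y|_T=\|y\|_\infty+\sqrt\Delta\,(nt)^{-1/4}\|y\|,$$
and let $K_T$ be its unit ball. By homogeneity and $K_T=-K_T$, inequality (4) says that $\sigma^\top By\le48t$ for all $y\in K_T$.

*One pair of vectors.* Let $\xi\in[0,1]$ be a random variable with mean $\mu$, let $\lambda\ge0$ and let $|z|\le1$. Convexity gives $\mathbf E[e^{\lambda z\xi}]\le1+\mu(e^{\lambda z}-1)$. Therefore
$$\ln\mathbf E\big[e^{\lambda z(\xi-\mu)}\big]\le\mu\,(e^{\lambda z}-1-\lambda z)=\mu\sum_{k\ge2}\frac{\lambda^kz^k}{k!}\le\mu z^2e^\lambda.\tag{8}$$

Now fix $\sigma\in\{\pm1\}^T$ and $y\in K_T$. Then $\frac12\sigma^\top By=\sum z_{uv}B_{uv}$, where the sum runs over $u\le v$ in $T$ and
$$z_{uv}=\frac{\sigma(u)y(v)+\sigma(v)y(u)}2\quad(u<v),\qquad z_{uu}=\frac{\sigma(u)y(u)}2.$$
The summands are independent and $|z_{uv}|\le1$. Since $z_{uv}^2\le(y(u)^2+y(v)^2)/2$ for $u<v$, we also have
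$$\sum z_{uv}^2\le\frac t2\,\|y\|^2\le\frac{t\sqrt{nt}}{2\Delta}.$$
Summing (8) with $\lambda=L/2$ yields
$$\ln\mathbf E\big[e^{L\,\sigma^\top By/4}\big]\le\frac\Delta{2n}\cdot\frac{t\sqrt{nt}}{2\Delta}\cdot\sqrt{\frac{en}t}=\frac{\sqrt e}4\,t\le t.$$
By Markov's inequality,
$$\mathbf{Pr}\big[\sigma^\top By>24t\big]\le e^{t-6tL}.\tag{9}$$

*The union bound.* For each $T$ fix a maximal set $N_T\subseteq K_T$ whose points have mutual distance greater than $1/2$ in the norm $|\cdot|_T$. The balls of radius $1/4$ around these points are disjoint and lie in $\frac54K_T$. Comparing volumes gives $|N_T|\le5^t$.

For given $t$ there are thus at most $\binom nt2^t5^t\le e^{tL+3t}$ triples $(T,\sigma,y)$ with $y\in N_T$. By (9), the probability that one of them has $\sigma^\top By>24t$ is at most
$$e^{4t-5tL}\le e^{-tL}=\Big(\frac t{en}\Big)^t\le\frac{te^{-t}}n.$$
As $\sum_{t\ge1}te^{-t}=e/(e-1)^2<1$, with probability at least $1-1/n$ this happens for no $t$.

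On that event, take any $T$ and $\sigma$, and let $m$ be the maximum of $\sigma^\top By$ over $y\in K_T$. The maximality of $N_T$ gives $K_T\subseteq N_T+\frac12K_T$. Hence $m\le24t+m/2$, that is, $m\le48t$. □
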